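\documentclass[11pt,a4paper]{article}

\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Network Consensus in the $p$-Wasserstein Space over $\R^d$\\ Is Guaranteed Exactly When $d=1$ or $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider agents that repeatedly replace their probability measures by $p$-Wasserstein barycenters of the measures in their neighbourhoods. Bishop and Doucet gave a consensus theorem for this protocol on the real line, for all $p\geq2$, and conjectured an extension to $\R^d$. We settle the question for all $1<p<\infty$ and all $d$. If $d=1$ or $p=2$, arbitrary initial measures converge to a common limit on any undirected network that is connected infinitely often and has weights bounded below. In every other case consensus can fail: there is an equilibrium with disagreement on a fixed connected network with doubly stochastic weights, and there is a permanent oscillation under two alternating symmetric weight matrices. In both examples the measures have compact support and all barycenters are unique. We also give a variant of the protocol that converges for every $p$ and $d$.
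\end{abstract}

\section{Introduction}

In a consensus protocol, each member of a network repeatedly averages its state with those of the members it can currently hear. When the states are vectors and the links are bidirectional, very little connectivity is needed for all states to approach one limit. When the states are probability measures, a natural average is the Wasserstein barycenter. It depends on an exponent $p$, and the measures live in some dimension $d$. This paper determines the pairs $(p,d)$ for which connectivity still forces agreement.

\subsection{Background}

Linear averaging goes back at least to \cite{degroot}. For bidirectional links with weights bounded below, it converges provided that the links used after any given time form a connected graph \cite{moreau,blondel}. The same holds for bounded solutions of the corresponding averaging inequalities \cite[Theorem 3]{proskurnikov}.

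Barycenters of measures were introduced in \cite{agueh}; see \cite{legouic,brizzi} for general $p$. Bishop and Doucet \cite{bishop} used them as the averaging step of a consensus protocol. Their main theorem asserts convergence for measures on $\R$ and every $2\leq p<\infty$, under the connectivity condition above. They close by conjecturing that similar results hold on $\R^d$, where the Wasserstein space is curved.

The closest later result is that of Jung and Jung \cite{jung}, who treat $p=2$ on $\R^d$. They assume absolutely continuous initial measures, weights bounded below, and connectivity over time windows of bounded length. They prove that the distances between agents vanish and that there is a common limit in the Wasserstein metrics of order less than two. For convergence in the metric of order two they also assume a finite moment of higher order. Randomised pairwise updates with $p=2$ are studied in \cite{cisneros}. We know of no earlier result for $d\geq2$ and $p\neq2$.

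On manifolds, a familiar obstruction to consensus is a ring of agents spread along a closed geodesic \cite{sarlette,markdahl}. Asymmetric weights give further obstructions on spheres \cite{sidorenko}. Our examples borrow the ring, although a ring with symmetric weights cannot by itself sustain disagreement between compactly supported measures (Proposition \ref{prop:reversible}).

\subsection{Contributions}

We prove that the consensus theorem of \cite{bishop} holds on $\R^d$ if and only if $d=1$ or $p=2$.

For $p=2$ this confirms the conjecture under the original connectivity condition. It removes from \cite{jung} the assumptions of absolute continuity, of bounded time windows and of a higher moment. This part combines the convexity argument of \cite{jung} with an averaging inequality of the kind in \cite{proskurnikov}.

The principal contribution is the converse. For every $d\geq2$ and $p\neq2$ we construct a connected time-invariant network with an equilibrium at which the agents disagree. Its weights are doubly stochastic and as close to symmetric as desired. Exactly symmetric weights do not help if they may vary in time. In particular, the conjecture is false for every $p>2$.

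Finally, we give two positive results for all $p$ and $d$. Fixed reversible weights bring compactly supported measures into asymptotic agreement. A protocol that processes neighbours one at a time converges on every network considered here.

\subsection{Paper Organization}

Section \ref{sec:main} states and proves the classification. Section \ref{sec:special} treats reversible weights, sequential updates, and smooth or empirical initial data. Section \ref{sec:discussion} discusses the hypotheses and practical consequences, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation and Conventions}

Throughout, $1<p<\infty$ and $t\in\{0,1,2,\ldots\}$. On $\R^d$ we write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. We put $J(v)=|v|^{p-2}v$, with $J(0)=0$, and $r=1/(p-1)$. The indicator of a set or point $S$ is $\one_S$, and $T_\#\nu$ is the image of a measure $\nu$ under a map $T$.

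A network consists of agents $\mathcal V=\{1,\ldots,n\}$ and row-stochastic matrices $\mathbf W(t)=[w_{ij}(t)]$. The neighbourhood of $i$ is $\mathcal N_i(t)=\{j:w_{ij}(t)>0\}$. We call the network \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $w_{ii}(t)>0$, and $w_{ij}(t)>0$ if and only if $w_{ji}(t)>0$;
\item[(A2)] all positive weights are at least some fixed $\alpha\in(0,1/2]$;
\item[(A3)] for each $t_0$, the links present at some time $t\geq t_0$ form a connected graph on $\mathcal V$.
\end{enumerate}
Conditions (A1) and (A3) are those of \cite{bishop}. Condition (A2) is standard \cite{blondel,jung}. It is not listed in \cite{bishop}, but it cannot simply be omitted, even on the line; see Section \ref{sec:discussion}.

\section{Consensus in the Wasserstein Space over $\R^d$}
\label{sec:main}

Let $\mathcal P_p$ be the set of Borel probability measures on $\R^d$ with finite $p$th moment. It carries the Wasserstein metric
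\[
\ell_p(\mu,\nu)=\min\big\{(\E|Y-Z|^p)^{1/p}: Y\sim\mu,\ Z\sim\nu\big\}.
\]
Given finitely many $\nu_j\in\mathcal P_p$ and positive weights $w_j$ of sum one, a \emph{barycenter} is a minimiser of $\eta\mapsto\sum_jw_j\ell_p(\eta,\nu_j)^p$. We use the following standard facts; see \cite{villani,ambrosio} for the first three and \cite{legouic} for the last.
\begin{enumerate}
\item Finitely many couplings that share a marginal can be glued along that marginal.
\item A subset of $\mathcal P_p$ with uniformly integrable $p$th moments is relatively compact, and convergence in $\ell_p$ implies weak convergence.
\item If $d=1$, then $\ell_p$ is the $L^p(0,1)$ distance between quantile functions.
\item Barycenters exist.
\end{enumerate}

For points $y_j\in\R^d$, let $b(y)$ be the unique minimiser of $z\mapsto\sum_jw_j|y_j-z|^p$. It lies in the convex hull of the $y_j$ and is characterised by
\begin{equation}\label{eq:foc}
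\sum_jw_jJ\big(y_j-b(y)\big)=0.
\end{equation}
For two points with weights $1-w$ and $w$, this gives
\begin{equation}\label{eq:two}
b(y)=y_1+f(w)(y_2-y_1),\qquad f(w)=\frac{w^r}{H(w)},\qquad H(w)=w^r+(1-w)^r.
\end{equation}
The function $f$ is an increasing bijection of $[0,1]$, and $f(1-w)=1-f(w)$.

The protocol of \cite{bishop} is
\begin{equation}\label{eq:update}
\boxed{\ \mu_i(t+1)\ \in\ \argmin_{\eta\in\mathcal P_p}\ \sum_{j\in\mathcal N_i(t)}w_{ij}(t)\,\ell_p\big(\eta,\mu_j(t)\big)^p\ }
\end{equation}
A \emph{trajectory} is a solution of (\ref{eq:update}) with initial measures in $\mathcal P_p$ and any choice of minimisers. It \emph{reaches consensus} if there is $\mu^*\in\mathcal P_p$ with $\ell_p(\mu_i(t),\mu^*)\to0$ for all $i$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $d\geq1$.
\begin{enumerate}
\item[(a)] If $d=1$ or $p=2$, every trajectory on every admissible network reaches consensus.
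\end{enumerate}
If instead $d\geq2$ and $p\neq2$, the following hold for each $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(b)] There is a time-invariant admissible network, with $\mathbf W$ doubly stochastic and $w_{ij}\leq(1+\varepsilon)w_{ji}$ for all $i,j$, which has a trajectory that is constant in time and whose measures are not all equal.
\item[(c)] There is an admissible network with $\mathbf W(t)=\mathbf W(t)^\top=\mathbf W(t+2)$ which has a trajectory in which some agent alternates forever between two different measures.
\end{enumerate}
Along the trajectories in (b) and (c), every minimiser in (\ref{eq:update}) is unique. All their measures have compact support and vanish on Borel sets of Hausdorff dimension at most $d-\varepsilon$.
\end{theorem}

Thus the failure is not caused by a poor choice of minimiser. It also occurs under the usual hypothesis that the measures give no mass to small sets \cite{agueh,bishop}.

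\subsection{Proof of the Main Result}

Lemmas \ref{lem:coupling}--\ref{lem:convex} prepare part (a), and Lemmas \ref{lem:rigid}--\ref{lem:reduce} prepare parts (b) and (c). The first lemma is the usual multi-marginal representation \cite{agueh,legouic,brizzi}.

\begin{lemma}\label{lem:coupling}
If $\eta$ is a barycenter of the $\nu_j$, there are random vectors $Z\sim\eta$ and $Y_j\sim\nu_j$ such that each pair $(Z,Y_j)$ is an optimal coupling and $Z=b(Y)$ almost surely.
\end{lemma}

\begin{proof}
Glue optimal couplings along $\eta$. The law of $b(Y)$ has cost at most $\E\sum_jw_j|Y_j-b(Y)|^p$. Unless $Z=b(Y)$ almost surely, this is less than $\E\sum_jw_j|Y_j-Z|^p$, which is the minimal cost.
\end{proof}

The next lemma is a form of \cite[Theorem 3]{proskurnikov}. We include the classical argument for bidirectional networks; compare \cite{blondel}.

\begin{lemma}\label{lem:scalar}
Assume (A1) and (A3), and let $\beta\in(0,1)$. Suppose the real numbers $x_i(t)$ are bounded below and satisfy
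\begin{equation}\label{eq:scalar}
x_i(t+1)\leq(1-\beta)\max_{j\in\mathcal N_i(t)}x_j(t)+\beta\min_{j\in\mathcal N_i(t)}x_j(t).
\end{equation}
Then they converge to a limit that does not depend on $i$.
\end{lemma}

\begin{proof}
The maximum $M(t)=\max_ix_i(t)$ decreases to a finite limit $M_\infty$. Fix $i$ and $t_0$, and put $\Delta=M(t_0)-x_i(t_0)$. Define $S(t_0)=\{i\}$ and $S(t+1)=\{j:\mathcal N_j(t)\cap S(t)\neq\emptyset\}$, which contains $S(t)$. We claim that
\[
x_j(t)\leq M(t_0)-\beta^{|S(t)|-1}\Delta\qquad\text{for }t\geq t_0,\ j\in S(t).
\]
This holds at $t_0$. If $S(t+1)=S(t)$, then by (A1) all neighbours of members of $S(t)$ lie in $S(t)$, and the bound persists. Otherwise $|S(t+1)|>|S(t)|$, and (\ref{eq:scalar}) gives $x_j(t+1)\leq M(t_0)-\beta^{|S(t)|}\Delta$ on $S(t+1)$. This proves the claim. By (A3), eventually $S(t)=\mathcal V$. Hence $0\leq\Delta\leq\beta^{1-n}(M(t_0)-M_\infty)$, which tends to zero as $t_0\to\infty$.
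\end{proof}

We apply this to integrals of convex functions. Identifying the limit through differences of convex functions follows \cite{jung}.

\begin{lemma}\label{lem:convex}
Assume (A1) and (A3), and let $\beta\in(0,1)$ and $\mu_i(0)\in\mathcal P_p$. Suppose each $\mu_i(t+1)$ is the law of a sum $\sum_{j\in\mathcal N_i(t)}a_jY_j$, where $Y_j\sim\mu_j(t)$ and the $a_j\geq\beta$ are deterministic numbers of sum one, which may depend on $i$ and $t$. Then all $\mu_i(t)$ converge in $\ell_p$ to one measure.
\end{lemma}

\begin{proof}
Let $\varphi$ be convex with $0\leq\varphi(x)\leq C(1+|x|^p)$. By Jensen's inequality, the numbers $\int\varphi\,d\mu_i(t)$ satisfy (\ref{eq:scalar}). Their maximum over $i$ is therefore non-increasing, and they have a common limit. Taking $\varphi(x)=(|x|-K)_+^p$ gives
\[
\sup_{i,t}\int_{|x|\geq2K}|x|^p\,d\mu_i(t)\leq2^p\max_i\int(|x|-K)_+^p\,d\mu_i(0)\longrightarrow0\qquad(K\to\infty).
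\]
So the family $\{\mu_i(t)\}$ is relatively compact. If $\psi$ is smooth with compact support, then $C\sqrt{1+|x|^2}$ and $\psi(x)+C\sqrt{1+|x|^2}$ are both nonnegative and convex for large $C$. Hence $\int\psi\,d\mu_i(t)$ has a limit independent of $i$. All limit points of all agents therefore coincide.
\end{proof}

We turn to the counterexamples. The network will consist of many rings that share one agent, the hub. The measure of the hub consists of separated pieces. Along each ring some pieces are translated until they have exchanged places. A piece that moves by $v$ along a ring is pulled, at the hub, by a force proportional to $J(v)$. The following duality argument shows that the hub stays still if these forces cancel on each piece.

\begin{lemma}\label{lem:rigid}
For all $\alpha>0$ and $C\geq1$ there is $\theta=\theta(p,\alpha,C)>0$ with the following property. Let $\nu$ be a probability measure concentrated on a bounded, countable union of nonempty compact sets, called cells. Suppose that for each cell $Q$ there is $\rho_Q\in(0,1]$ with
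\[
\diam Q\leq C\rho_Q,\qquad\dist(Q,Q')\geq\rho_Q\quad\text{for every other cell }Q'.
\]
Let $w_j\geq\alpha$ be weights of sum one. Let $v_j$ be vector fields, constant on each cell, with $|v_j|\leq\theta\rho_Q$ on $Q$ and $\sum_jw_jJ(v_j)=0$. Then $\nu$ is the unique barycenter of the measures $\nu_j=(\id+v_j)_\#\nu$, and the minimal cost is $\sum_jw_j\int|v_j|^p\,d\nu$.
\end{lemma}

\begin{proof}
Choose $\theta\leq1/4$ with $\theta^p+pC\theta^{p-1}<\alpha4^{-p}$. Pick a point $x_Q$ in each cell and define the bounded functions
\[
\psi_j(x)=|v_j(x)|^p+p\,\langle J(v_j(x)),x-x_Q\rangle,\qquad x\in Q.
\]
We claim that, for any points $x_j$ of the cells and any $z\in\R^d$,
\begin{equation}\label{eq:dual}
\sum_jw_j|x_j+v_j(x_j)-z|^p\ \geq\ \sum_jw_j\psi_j(x_j),
\end{equation}
with equality only if $x_j=z$ for all $j$.

Suppose all $x_j$ lie in one cell $Q$. Strict convexity gives $|v_j+x_j-z|^p\geq|v_j|^p+p\langle J(v_j),x_j-z\rangle$, with equality only if $x_j=z$. After summing with the weights, we may replace $z$ by $x_Q$ on the right, because $\sum_jw_jJ(v_j)=0$.

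Otherwise put $\Delta=\max_{j,k}|x_j-x_k|>0$. Each cell $Q$ containing one of the $x_j$ has $\rho_Q\leq\Delta$, so the right side of (\ref{eq:dual}) is at most $(\theta^p+pC\theta^{p-1})\Delta^p$. Two of the points $x_j+v_j(x_j)$ are at least $\Delta/2$ apart, so the left side is at least $\alpha(\Delta/4)^p$. The inequality is then strict, and the claim follows.

Given $\eta\in\mathcal P_p$, gluing provides $Z\sim\eta$ and $X_j\sim\nu$ such that each pair $(Z,X_j+v_j(X_j))$ is optimally coupled. By (\ref{eq:dual}),
\[
\sum_jw_j\ell_p(\eta,\nu_j)^p\geq\int\sum_jw_j\psi_j\,d\nu=\sum_jw_j\int|v_j|^p\,d\nu\geq\sum_jw_j\ell_p(\nu,\nu_j)^p.
\]
Equality throughout forces $Z=X_j$ almost surely, and so $\eta=\nu$.
\end{proof}

Finitely many pieces cannot all be balanced, since an outermost moving piece is pulled inwards. We shall show that, for $p\neq2$, the unbalanced forces can be confined to a thin boundary layer and made exponentially small. Smaller copies of the configuration can then cancel them. \emph{From here through Lemma \ref{lem:reduce} we assume $d\geq2$ and $p\neq2$.}

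A \emph{cycle} $\gamma$ is an oriented nondegenerate triangle or parallelogram. We identify it with the permutation that sends each vertex to the next and fixes all other points, and we put
\[
F_\gamma(x)=J(\gamma x-x),\qquad\gamma_sx=x+s(\gamma x-x),\qquad\|\gamma\|=\max\{\|x\|:x\text{ is a vertex of }\gamma\}.
\]
We call $\gamma$ a \emph{lattice cycle} if its vertices lie in $\Z^d$, any two of them satisfy $\|x-y\|\leq2$, and its sides contain no other point of $\Z^d$. The next lemma is where the exponent two is excluded.

\begin{lemma}\label{lem:inverse}
There is $C_0=C_0(p,d)$ such that every field $\Phi:\Z^d\to\R^d$ can be written as $\Phi=\sum_\gamma\Lambda_\gamma(\Phi)F_\gamma$. The sum is over lattice cycles, and the real coefficients satisfy
\[
|\Lambda_\gamma(\Phi)|\leq C_0\max\big\{|\Phi(x)|:\|x-y\|\leq2\text{ for every vertex }y\text{ of }\gamma\big\}.
\]
\end{lemma}

\begin{proof}
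Let $e_1,\ldots,e_d$ be the standard basis. It suffices to express each field $e_k\one_0$ as a linear combination of the $F_\gamma$ with $\|\gamma\|\leq2$, since one can then translate these expressions and add. By permuting coordinates, it is enough to obtain every field supported on $S=\{0,e_1,e_2,e_1+e_2\}$ with values in $\R^2=\mathrm{span}(e_1,e_2)$. Let $z:S\to\R^2$ be orthogonal to all such fields that can be obtained. We show that $z=0$.

Any two points $x\neq y$ of $S$ are opposite vertices of a lattice cycle $(x\,u\,y\,u')$ of norm at most two. For a diagonal of $S$ use the square itself. For a side use $u=x+e$ and $u'=y-e$, where $e\in\{e_1,e_2\}$ is perpendicular to $y-x$. Then
\[
F_{(x\,u\,y)}+F_{(y\,u'\,x)}-F_{(x\,u\,y\,u')}=J(y-x)(\one_x-\one_y),
\]
so $\langle z(x)-z(y),x-y\rangle=0$. Applied to the four sides, this shows that
\[
z(0)=(z_1,z_2),\quad z(e_1)=(z_1,z_2'),\quad z(e_2)=(z_1',z_2),\quad z(e_1+e_2)=(z_1',z_2')
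\]
for some real $z_1,z_2,z_1',z_2'$. The diagonal through $0$ gives $(z_1'-z_1)+(z_2'-z_2)=0$. Orthogonality to $F_\gamma$, for $\gamma$ the oriented unit square, gives $(z_2'-z_2)-(z_1'-z_1)=0$. So $z$ is constant. Finally, the two triangles $(0,e_1,e_1+e_2)$ and $(0,e_1,e_2)$ have
\[
\sum_xF_\gamma(x)=\big(1-2^{(p-2)/2}\big)(e_1\pm e_2).
\]
Since $p\neq2$, these vectors span $\R^2$, and $z=0$.
\end{proof}

To let pieces pass one another without collision, we add a shifted copy of the lattice. Fix a tolerance $\zeta\in(0,1/4)$. For $\xi\in(0,1)^d$ and $a\in\xi+\Z^d$, let $\Gamma_a$ be the set of oriented triangles formed by $a$ and an edge of the unit lattice cube containing $a$. We call these \emph{auxiliary cycles}. Choose $\xi$ so that it lies on no line through two points of $\Z^d$, and so that
\begin{equation}\label{eq:xi}
\Big\{\sum_{\gamma\in\Gamma_\xi}t_\gamma F_\gamma(\xi):|t_\gamma-1|<\zeta\text{ for all }\gamma\Big\}\quad\text{is a neighbourhood of }0.
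\end{equation}
This is possible. When $\xi$ is the centre of the cube, the vectors $F_\gamma(\xi)$ span $\R^d$ and sum to zero, so (\ref{eq:xi}) holds for all nearby $\xi$. The excluded lines form a null set.

Put $X=\Z^d\cup(\xi+\Z^d)$. There is $\delta\in(0,1]$ such that, for all lattice and auxiliary cycles $\gamma$ and all $s\in[0,1]$,
\begin{align}
|\gamma_sx-\gamma_sx'|&\geq\delta&&\text{for distinct }x,x'\in X,\label{eq:S1}\\
|\gamma_sx-x'|&\geq\delta&&\text{for }x\in X,\ x'\in X\setminus\{x,\gamma x\},\label{eq:S2}\\
\dist(a-x,\R e)&\geq\delta&&\text{for }a\in\xi+\Z^d,\ x,e\in\Z^d,\ \|e\|\leq2.\label{eq:S3}
\end{align}
Indeed, the sides of these cycles meet $X$ only at their endpoints, and there are finitely many cycles up to integer translation. This gives (\ref{eq:S1}) and (\ref{eq:S2}) by compactness. For (\ref{eq:S3}), each of the finitely many sets $\xi+\R e$ projects to a compact subset of $\R^d/\Z^d$ that misses the origin.

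For an even integer $L\geq6$, define
\begin{gather*}
A=\xi+\{x\in\Z^d:\|x\|\leq L/2\},\qquad B=\{x\in\Z^d:L-1\leq\|x\|\leq L\},\\
D=A\cup\{x\in\Z^d:\|x\|\leq L\},\qquad\lambda=\frac{\delta}{8\sqrt d\,L}.
\end{gather*}
Let $\Gamma$ consist of the lattice cycles with $\|\gamma\|\leq L$ and the members of $\Gamma_a$ for $a\in A$. This finite set is closed under inversion, and its members permute $D$. None of its auxiliary cycles has a vertex in $B$.

\begin{lemma}\label{lem:gadget}
For all large even $L$ there are a field $R:D\to\R^d$ that vanishes outside $B$, and numbers $c^\tau_\gamma>0$ indexed by $\tau\in B\cup\{0\}$ and $\gamma\in\Gamma$, such that
\begin{equation}\label{eq:gadget}
\sum_{\gamma\in\Gamma}c^\tau_\gamma F_\gamma=R-\lambda^{1-p}R(\tau)\one_A\quad\text{on }D,\qquad\quad\frac{c^\tau_\gamma}{c^\tau_{\gamma^{-1}}}\leq\frac{1+2\zeta}{1-2\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
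We first balance the whole lattice with positive, exponentially decaying coefficients. This is an analogue of a self-stress in rigidity theory \cite{connelly}. In this paragraph all sums run over lattice cycles. Reflection in a point $x\in\Z^d$ preserves the family of lattice cycles, so $\sum_\gamma F_\gamma(x)=0$. For $\kappa\in(0,1]$ put $\omega_\gamma=e^{-\kappa\|\gamma\|}$ and $\Phi=\sum_\gamma\omega_\gamma F_\gamma$. Then
\[
|\Phi(x)|=\Big|\sum_\gamma\big(\omega_\gamma-e^{-\kappa\|x\|}\big)F_\gamma(x)\Big|\leq C_1\kappa e^{-\kappa\|x\|},
\]
and Lemma \ref{lem:inverse} gives $|\Lambda_\gamma(\Phi)|\leq C_2\kappa\omega_\gamma$. The constants depend only on $p$ and $d$. Fix $\kappa$ with $C_2\kappa\leq\zeta$, and set $c_\gamma=\omega_\gamma-\Lambda_\gamma(\Phi)$. Then $\sum_\gamma c_\gamma F_\gamma=0$ and $|c_\gamma-\omega_\gamma|\leq\zeta\omega_\gamma$. Define the truncated sum
\[
R=\sum_{\|\gamma\|\leq L}c_\gamma F_\gamma.
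\]
It vanishes on $A$. It also vanishes at lattice points with $\|x\|\leq L-2$, because no cycle through such a point has been removed. On $B$ it is $O(e^{-\kappa L})$. Here and below, implied constants are independent of $L$ and $\tau$.

Next we produce the required force on $A$. Put $\omega=e^{-3\kappa L/4}$. The vector $-\omega^{-1}\lambda^{1-p}R(\tau)$ is $O(L^{p-1}e^{-\kappa L/4})$, so it lies in the set (\ref{eq:xi}) when $L$ is large. Take corresponding coefficients $t^\tau_\gamma$, translate them to each $\Gamma_a$ with $a\in A$, and give the auxiliary cycles the coefficients $c^\tau_\gamma=\omega t^\tau_\gamma$. These cycles contribute $-\lambda^{1-p}R(\tau)$ at each point of $A$. On $\Z^d$ they contribute a field $\Phi^\tau$ of size $O(\omega)$, supported where $\|x\|\leq L/2+1$.

To cancel $\Phi^\tau$, give the lattice cycles in $\Gamma$ the coefficients $c^\tau_\gamma=c_\gamma-\Lambda_\gamma(\Phi^\tau)$. The correction vanishes unless $\|\gamma\|\leq L/2+3$, so it involves only cycles of $\Gamma$, and the identity in (\ref{eq:gadget}) follows. Where it is nonzero, the correction is $O(e^{-\kappa L/4})\,\omega_\gamma$. Hence $|c^\tau_\gamma-\omega_\gamma|\leq2\zeta\omega_\gamma$ for large $L$. Since $\omega_\gamma=\omega_{\gamma^{-1}}$ and $|t^\tau_\gamma-1|<\zeta$, positivity and the ratio bound hold for both kinds of cycle.
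\end{proof}

We now place a copy of $D$, scaled by $\lambda$, at each point of $B$, and repeat this indefinitely.

\begin{lemma}\label{lem:loops}
Let $\varepsilon\in(0,1)$. There are a probability measure $\mu$, a nonempty finite set $I$ with an involution $g\mapsto\bar g$ without fixed points, and vector fields $v_g$ and numbers $c_g>0$ for $g\in I$, with the following properties. Write $\nu^g_s=(\id+sv_g)_\#\mu$ for $s\in[0,1]$.
\begin{enumerate}
\item[(i)] The measure $\mu$ is concentrated on a bounded, countable union of compact cells. Each $v_g$ has a constant value $v_g(Q)$ on each cell $Q$. There are $C\geq1$ and $\rho_Q\in(0,1]$ such that, for all $g$, all $s\in[0,1]$ and all cells $Q'\neq Q$,
\[
\diam Q\leq C\rho_Q,\qquad|v_g(Q)|\leq C\rho_Q,\qquad\dist\big(Q+sv_g(Q),\,Q'+sv_g(Q')\big)\geq\rho_Q.
\]
\item[(ii)] We have $\int|v_g|^p\,d\mu>0$ and $\nu^g_{1-s}=\nu^{\bar g}_s$. In particular, $\nu^g_0=\nu^g_1=\mu$.
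\item[(iii)] We have $\sum_gc_gJ(v_g)=0$ on every cell, $\sum_gc_g=1/8$, and $c_g\leq(1+\varepsilon)c_{\bar g}$.
\item[(iv)] Each $\nu^g_s$ vanishes on Borel sets of Hausdorff dimension at most $d-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\zeta$ with $(1+2\zeta)/(1-2\zeta)\leq1+\varepsilon$, and then $\xi$ and $\delta$ as above. Since $|A|=(L+1)^d$ and $|B|=O(L^{d-1})$, we may take $L$ so large that Lemma \ref{lem:gadget} applies and
\[
|B|<|A|,\qquad d_L:=\frac{\log|A|}{\log(1/\lambda)}>d-\varepsilon.
\]

\emph{The measure.} Consider the digit sequences $y=(y_0,y_1,\ldots)$ in
\[
\Omega=\bigcup_{k\geq0}B^k\times(D\setminus B)\times A^{\mathbb N},\qquad\text{and put}\qquad P(y)=\sum_{j\geq0}\lambda^jy_j.
\]
Call a word $u\in B^k$ a \emph{site} of length $k$. If $k\geq1$, its \emph{parent} is obtained by deleting the last letter. For $x\in D$, the \emph{block} $[u,x]\subset\Omega$ of the site $u$ consists of the sequences that begin with $ux$ and have all later digits in $A$. If $x\notin B$, we call this block a \emph{cell of level $k$}. The cells partition $\Omega$, and their images under $P$ will be the cells in (i).

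Give each cell of level $k$ the mass $|A|^{-k}$, distributed so that the digits after index $k$ are independent and uniform on $A$. The total mass is $|D\setminus B|\sum_k(|B|/|A|)^k<\infty$. Let $\mu$ be the normalised image of this measure under $P$. If $x\in B$, the block $[u,x]$ is the union of the $|A|$ cells $[ux,a]$ with $a\in A$. Consequently \emph{every} block of a site of length $k$ has mass $|A|^{-k}$, with independent uniform digits after index $k$.

\emph{The fields, and property (ii).} Let $\tau(u)$ be the last letter of $u$, with $\tau(u)=0$ for the empty word. The \emph{type} of a site $u$ of length $k$ is $(\tau(u),k\bmod2)$. Let $I$ consist of the triples $g=(\tau,\iota,\gamma)$, where $(\tau,\iota)$ is the type of some site and $\gamma\in\Gamma$. Put $\bar g=(\tau,\iota,\gamma^{-1})$, which differs from $g$, and $c_g=c^\tau_\gamma$. Sites of type $(\tau,\iota)$ are called \emph{active} for $g$. By parity, a site and its parent are never both active.

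A cell $[u,x]$ of level $k$ is a block of $u$. If $k\geq1$ and $x\in A$, it also lies in one block of the parent of $u$. It meets no other block. Hence the blocks of active sites are pairwise disjoint, and each is a union of cells. Define
\[
v_g=\lambda^k(\gamma x-x)\quad\text{on }[u,x],\quad\text{for each active site $u$ of length $k$ and each }x\in D,
\]
and $v_g=0$ elsewhere. This field is constant on cells and is nonzero on a set of positive mass.

Let $T_g:\Omega\to\Omega$ send each block $[u,x]$ of an active site to $[u,\gamma x]$ by changing the digit $x$, and let it fix all other sequences. It preserves the measure, and
\[
P\circ T_g=P+v_g,\qquad v_{\bar g}\circ T_g=-v_g.
\]
Thus $(P+sv_{\bar g})\circ T_g=P+(1-s)v_g$. We show below that distinct cells have disjoint images under $P$. So $v_g$ may be regarded as a field on $P(\Omega)$, and (ii) follows.

\emph{Property (iii).} Consider a cell $[u,x]$ of level $k$. Since $x\notin B$, we have $R(x)=0$. By (\ref{eq:gadget}), the indices $g$ for which $u$ is active contribute
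\[
-\lambda^{k(p-1)}\lambda^{1-p}R(\tau(u))\one_A(x)
\]
to $\sum_gc_gJ(v_g)$. If $k=0$ or $x\notin A$, this is zero, because $R(0)=0$, and no other index contributes. If $k\geq1$ and $x\in A$, the indices for which the parent is active also contribute. By (\ref{eq:gadget}), evaluated at the point $\tau(u)\in B$, their contribution is $\lambda^{(k-1)(p-1)}R(\tau(u))$. The two terms cancel. Multiplying all $c_g$ by one constant makes their sum $1/8$.

\emph{Property (i).} Fix $g=(\tau,\iota,\gamma)$ and $s\in[0,1]$. Say that digit $j$ of $y$ is \emph{driven} if $y_0\cdots y_{j-1}$ is an active site and all digits after index $j$ lie in $A$. Then
\[
P(y)+sv_g(y)=\sum_j\lambda^j\tilde y_j,\qquad\tilde y_j=\begin{cases}\gamma_sy_j&\text{if digit $j$ is driven,}\\ y_j&\text{otherwise.}\end{cases}
\]
In a cell of level $k$, only digit $k-1$ or digit $k$ can be driven. For $y,y'\in\Omega$ write $\Sigma_m=\sum_{j\leq m}\lambda^j(\tilde y_j-\tilde y_j')$, and let $\Sigma_\infty$ be the full sum. All $\tilde y_j$ lie in $[-L,L]^d$, so
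\begin{equation}\label{eq:tail}
|\Sigma_\infty-\Sigma_m|\leq\frac{2\sqrt d\,L\,\lambda^{m+1}}{1-\lambda}\leq\frac\delta2\lambda^m.
\end{equation}
Let $y,y'$ lie in different cells, and let $m$ be the first index at which they differ. Then $m$ is at most the level of either cell. Hence $u=y_0\cdots y_{m-1}$ is a site, and no digit of index below $m-1$ is driven. We claim that
\begin{equation}\label{eq:claim}
|\Sigma_m|\geq\delta\lambda^m\qquad\text{or}\qquad|\Sigma_{m+1}|\geq\delta\lambda^{m+1}.
\end{equation}

Suppose first that $u$ is not active, so that digit $m$ is driven in neither sequence. If $m=0$ or $\tilde y_{m-1}=\tilde y'_{m-1}$, then $\Sigma_m=\lambda^m(y_m-y_m')$, and (\ref{eq:S1}) with $s=0$ applies. Otherwise digit $m-1$ is driven in exactly one sequence, so exactly one of $y_m,y_m'$ lies in $A$. Moreover $\gamma$ moves $y_{m-1}\in B$, so it is a lattice cycle. With $e=\gamma y_{m-1}-y_{m-1}$ we have $\lambda^{-m}\Sigma_m\in y_m-y_m'+\R e$, and (\ref{eq:S3}) applies.

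Suppose next that $u$ is active. By parity, digits $m-1$ and $m+1$ are not driven. If digit $m$ is driven in both sequences or in neither, (\ref{eq:S1}) applies. Otherwise we may assume that it is driven in $y$ only. By the form of $\Omega$, we then have $y_{m+1}\in A$, $y_m'\in B$ and $y'_{m+1}\in\Z^d$. If $y_m'\neq\gamma y_m$, then (\ref{eq:S2}) gives $|\Sigma_m|\geq\delta\lambda^m$. If $y_m'=\gamma y_m$, then $\gamma$ has a vertex in $B$ and so is a lattice cycle. With $e=\gamma y_m-y_m$ we have $\lambda^{-m-1}\Sigma_{m+1}\in y_{m+1}-y'_{m+1}+\R e$, and (\ref{eq:S3}) applies. This proves (\ref{eq:claim}).

By (\ref{eq:tail}) and (\ref{eq:claim}), $|\Sigma_\infty|\geq\delta\lambda^{m+1}/2$. So the separation in (i) holds with $\rho_Q=\delta\lambda^{k+1}/2$ for a cell $Q$ of level $k$. The other two bounds follow from $\diam Q\leq\delta\lambda^k/2$ and $|v_g(Q)|\leq2\sqrt d\,\lambda^{k-1}$.

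\emph{Property (iv).} Let $\sigma$ be the law of $\sum_j\lambda^ja_j$, where the $a_j$ are independent and uniform on $A$. Two such sums whose digits first differ at index $m$ are at least $\delta\lambda^m/2$ apart. A Borel set of smaller diameter therefore has $\sigma$-mass at most $|A|^{-m-1}$. It follows that $\sigma(E)\leq C'(\diam E)^{d_L}$ for all Borel sets $E$, so $\sigma$ vanishes on sets of dimension less than $d_L$. Each $\nu^g_s$ is a countable mixture of scaled translates of $\sigma$.
\end{proof}

Along these closed curves of measures, local barycenters reduce to barycenters of the real parameter.

\begin{lemma}\label{lem:reduce}
Fix the data of Lemma \ref{lem:loops} and $\alpha>0$. There is $h\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] if $s_j\in[0,1]$ lie in an interval of length $h$ and the weights are at least $\alpha$, then the unique barycenter of the $\nu^g_{s_j}$ is $\nu^g_{b(s)}$;
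\item[(ii)] if $0<|s-s'|\leq h$, then $\nu^g_s\neq\nu^g_{s'}$;
\item[(iii)] if $0\leq s\leq h$, then $\mu$ is the unique barycenter of $\mu$, with weight $7/8$, and the measures $\nu^g_s$, $g\in I$, with weights $c_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\alpha\leq\min_gc_g$. Take $h=\theta(p,\alpha,C)/C$. For (i), apply Lemma \ref{lem:rigid} to $\nu^g_{b(s)}$, with cells $Q+b(s)v_g(Q)$ and displacements $(s_j-b(s))v_g(Q)$. The balance condition follows from (\ref{eq:foc}). For two distinct parameters with equal weights, the same lemma shows that the minimal cost is positive, which gives (ii). For (iii), apply Lemma \ref{lem:rigid} to $\mu$ with the fields $0$ and $sv_g$, and use Lemma \ref{lem:loops}(iii).
\end{proof}

It remains to assemble these pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) If $p=2$, then $b(y)=\sum_jw_jy_j$. The result follows from Lemmas \ref{lem:coupling} and \ref{lem:convex} with $\beta=\alpha$.

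Let $d=1$, and let $q_i(t,\cdot)$ be the quantile function of $\mu_i(t)$. By (\ref{eq:foc}), $b$ is non-decreasing in each argument. So $u\mapsto b\big((q_j(t,u))_{j\in\mathcal N_i(t)}\big)$ is non-decreasing. It minimises the cost pointwise, and hence equals $q_i(t+1,\cdot)$ almost everywhere. For real arguments, (\ref{eq:foc}) also gives
\[
\alpha\big(b(y)-\min_jy_j\big)^{p-1}\leq\big(\max_jy_j-b(y)\big)^{p-1}.
\]
Thus, for almost every $u$, the numbers $q_i(t,u)$ satisfy (\ref{eq:scalar}) with $\beta=\alpha^r/(1+\alpha^r)$. They are bounded in absolute value by $\max_j|q_j(0,u)|$, which belongs to $L^p(0,1)$. Lemma \ref{lem:scalar} and dominated convergence give consensus.

\medskip
(b) Take the data of Lemma \ref{lem:loops}, and choose one index $g$ from each pair $\{g,\bar g\}$. For $N\geq5$, the network has a hub and, for each chosen $g$, agents $(g,1),\ldots,(g,N-1)$. Both $(g,0)$ and $(g,N)$ denote the hub, and $(g,k)$ is linked to $(g,k+1)$. Put
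\[
c_{g,k}=(1-k/N)\,c_g+(k/N)\,c_{\bar g},\qquad0\leq k\leq N.
\]
For $0<k<N$, agent $(g,k)$ gives weight $c_{g,k}$ to each of its two neighbours. The hub gives weight $c_g$ to $(g,1)$ and weight $c_{\bar g}$ to $(g,N-1)$. Each agent keeps the remaining weight, which is at least $3/4$, for itself. The identities
\[
c_{g,k-1}+c_{g,k+1}=2c_{g,k},\qquad c_{g,1}+c_{g,N-1}=c_g+c_{\bar g}
\]
show that $\mathbf W$ is doubly stochastic. The two weights on any link lie between $c_g$ and $c_{\bar g}$, so $w_{ij}\leq(1+\varepsilon)w_{ji}$. All positive weights are at least $\alpha=\min_gc_g$, which does not depend on $N$.

Choose $N\geq2/h$, with $h$ as in Lemma \ref{lem:reduce}, and give agent $(g,k)$ the measure $\nu^g_{k/N}$. By Lemma \ref{lem:reduce}(i), every agent other than the hub keeps its measure. The hub holds $\mu$, and its neighbours hold $\nu^g_{1/N}$ and $\nu^g_{1-1/N}=\nu^{\bar g}_{1/N}$. By Lemma \ref{lem:reduce}(iii), it keeps its measure too. By Lemma \ref{lem:reduce}(ii), linked agents hold different measures.

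\medskip
(c) Since $r\neq1$, the function $H$ in (\ref{eq:two}) is strictly monotone on $(0,1/2)$. Apply Lemma \ref{lem:loops}, after decreasing $\varepsilon$ if necessary, so that for each $g$ there is $w\in(1/8,3/8)$ with
\[
H(w)=H(1/4)\,(c_g/c_{\bar g})^r.
\]
Use the same agents as in (b). On the ring $g$, put $z=(c_g/w)^r$ and $z'=(4c_{\bar g})^r$. Both lie in $(0,1)$, and the choice of $w$ gives
\[
f(w)\,z=f(1/4)\,z'=:m>0.
\]
Define $w'\in(0,1/2)$ by $f(w')=m/(3-z-z'+2m)$. Give the link between $(g,k)$ and $(g,k+1)$ the following weight in both directions:
\[
\begin{array}{c|ccccc}
&k=0&k=1&k=2&k=3&4\leq k<N\\\hline
t\text{ even}&c_g&w&0&1/4&c_{\bar g}\\
t\text{ odd}&0&0&w'&0&0
\end{array}
\]
The remaining weight, at least $1/2$, goes on the diagonal. The matrices are symmetric, and the network is admissible with $\alpha$ independent of $N$. Choose $N\geq3/h$.

Say that an agent of the ring $g$ is at position $x$ if it holds $\nu^g_{x/N}$. Start agent $(g,2)$ at $1+z$, agent $(g,3)$ at $4-z'$, and every other agent $(g,k)$ at $k$. Lemma \ref{lem:reduce} determines the updates.

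At an even time the hub stays still, as in (b), and so do the agents with $5\leq k<N$. Agents $(g,1)$ and $(g,4)$ stay still because $wz^{p-1}=c_g$ and $\frac14(z')^{p-1}=c_{\bar g}$. By (\ref{eq:two}), agent $(g,2)$ moves to $1+z-m$, and agent $(g,3)$ moves to $4-z'+m$. At the next, odd, time only these two agents of the ring interact. Their positions differ by $3-z-z'+2m$, so each moves a distance $m$ towards the other. This restores the initial configuration. By Lemma \ref{lem:reduce}(ii), the two measures visited by $(g,2)$ are different.

\medskip
In both constructions the minimisers are unique by Lemma \ref{lem:reduce}. The assertions on supports and dimension follow from Lemma \ref{lem:loops}(i) and (iv).
\end{proof}

\section{Special Cases and Convergence Details}
\label{sec:special}

We next describe what survives for general $p$ and $d$, and what the counterexample implies for regular initial data.

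\subsection{Agreement with Fixed Reversible Weights}

The weights in Theorem \ref{thm:main}(b) are fixed and nearly symmetric, and those in (c) are symmetric and periodic. No compactly supported example of persistent disagreement has weights that are both fixed and symmetric. The proof uses the $p$-energy of the network, whose role for scalar states is studied in \cite{amir}.

\begin{proposition}\label{prop:reversible}
Let $1<p<\infty$ and $d\geq1$. Consider a time-invariant admissible network with $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive probability vector $\pi$, and let $U\subset\R^d$ be a closed ball. Then
\[
\max_{i,j}\ell_p\big(\mu_i(t),\mu_j(t)\big)\longrightarrow0,
\]
uniformly over all trajectories whose initial measures are supported in $U$.
\end{proposition}

\begin{proof}
Centre $U$ at the origin. By Lemma \ref{lem:coupling}, all measures remain supported in $U$. Put
\[
\mathcal E(t)=\sum_{i,j}\pi_iw_{ij}\,\ell_p\big(\mu_i(t+1),\mu_j(t)\big)^p.
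\]
For each $i$, take $Z_i\sim\mu_i(t+1)$ and $Y_{ij}\sim\mu_j(t)$ from Lemma \ref{lem:coupling}. Let $0<s<1/p$. In the problem that defines $\mu_j(t+2)$, use the image of $\mu_j(t)$ under $x\mapsto(1-s)x$ as a competitor. Reversibility gives
\begin{align*}
\mathcal E(t+1)&\leq\sum_{i,j}\pi_iw_{ij}\,\E|(1-s)Y_{ij}-Z_i|^p\\
&\leq\mathcal E(t)-ps\sum_{i,j}\pi_iw_{ij}\,\E\langle J(Y_{ij}-Z_i),Y_{ij}\rangle+Cs^q.
\end{align*}
Here $q=\min(p,2)$ and $C=C(p,U)$, because $J$ is H\"older continuous of order $q-1$ on bounded sets. By (\ref{eq:foc}), the last sum is unchanged if the second entry $Y_{ij}$ is replaced by $Y_{ij}-Z_i$. It therefore equals $\mathcal E(t)$. Iterating gives
\[
\mathcal E(t)\leq(1-ps)^t(\diam U)^p+Cs^{q-1}/p.
\]
As $s$ is arbitrary, $\mathcal E(t)\to0$ uniformly. If $i$ and $j$ are linked, the distances from $\mu_i(t+1)$ to both $\mu_i(t)$ and $\mu_j(t)$ thus tend to zero. The triangle inequality and connectivity finish the proof.
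\end{proof}

This includes the equal-neighbour weights $w_{ij}=1/|\mathcal N_i|$. The proposition gives agreement only; it does not assert that the measures have a limit.

\subsection{Convergence with Pairwise and Sequential Updates}

Consider the following \emph{sequential protocol}, based on the iterated barycenters of \cite{boissard}. At time $t$, agent $i$ sets $\eta=\mu_i(t)$ and runs through $j\in\mathcal N_i(t)\setminus\{i\}$ in any order. For each $j$ it replaces $\eta$ by a barycenter of $\eta$ and $\mu_j(t)$, with weights $1-w_{ij}(t)$ and $w_{ij}(t)$. The final $\eta$ is $\mu_i(t+1)$.

\begin{proposition}\label{prop:sequential}
For all $1<p<\infty$ and $d\geq1$, the sequential protocol reaches consensus on every admissible network, from all initial measures in $\mathcal P_p$. In particular, so does (\ref{eq:update}) if each agent is linked to at most one other agent at each time.
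\end{proposition}

\begin{proof}
By Lemma \ref{lem:coupling} and (\ref{eq:two}), each replacement yields the law of a convex combination of two random vectors, with deterministic coefficients at least $f(\alpha)$. Gluing the successive couplings shows that Lemma \ref{lem:convex} applies with $\beta=f(\alpha)^n$. When $|\mathcal N_i(t)|\leq2$, the two protocols coincide.
\end{proof}

\subsection{Smooth and Empirical Initial Measures}

The measures in our examples are singular. Regularity of the data does not, however, restore the uniform agreement of Proposition \ref{prop:reversible}.

\begin{corollary}\label{cor:slow}
Let $d\geq2$ and $p\neq2$. For the network of Theorem \ref{thm:main}(b) there are a closed ball $U$ and $c>0$ with the following property. For every $T$ there are initial measures with smooth densities supported in $U$ such that every trajectory starting from them satisfies
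\[
\max_{i,j}\ell_p\big(\mu_i(t),\mu_j(t)\big)\geq c\qquad\text{for all }t\leq T.
\]
The same holds with empirical initial measures.
\end{corollary}

\begin{proof}
Let $(\mu_i)$ be the equilibrium, let $U$ contain its supports in its interior, and put $c=\frac12\max_{i,j}\ell_p(\mu_i,\mu_j)$. Take a sequence of trajectories whose initial data are of the required kind and converge to $(\mu_i)$. They remain in the compact space of probability measures on $U$. By continuity of the cost, a limit of barycenters is a barycenter of the limiting measures. At the equilibrium, these barycenters are unique. Induction on $t$ now shows that the states at each fixed time converge to $(\mu_i)$, whichever minimisers are chosen. Initial data far enough along the sequence have the stated property.
\end{proof}

\section{Discussion and Applications}
\label{sec:discussion}

For the distributed fusion of probability measures, our results separate two design choices. With $p=2$, agents may use particle approximations, break ties arbitrarily and tolerate communication gaps of unbounded length. With another exponent in dimension at least two, even a fixed connected network with doubly stochastic weights gives no guarantee. Proposition \ref{prop:sequential} offers a remedy, and it requires only transport problems between two measures.

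Two of the network hypotheses deserve comment. First, (A2) cannot be dropped. Take $p=2$ and two agents with point masses at $0$ and $1$, and let $w_{12}(t)=w_{21}(t)=2^{-t-2}$. Their distance converges to $\prod_{t\geq0}(1-2^{-t-1})>0$. The theorem of \cite{bishop} should therefore be read with a condition such as (A2).

Second, for linear averaging on a fixed directed network with positive self-weights, it is enough that one agent influences all others, directly or indirectly \cite{moreau}. This fails for (\ref{eq:update}) in the plane, even when $p=2$. Let $\gamma$ be an oriented triangle, and let $\nu_s$ be uniform on the three points $\gamma_sx$, where $x$ runs over its vertices. Place the measures $\nu_{k/N}$ on a ring of $N$ agents. Let agent $0$ listen only to itself, and let every other agent weight itself and its two neighbours equally. For large $N$, Lemma \ref{lem:rigid} shows that no agent moves.

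\section{Concluding Remarks}
\label{sec:conclusion}

For $1<p<\infty$, local Wasserstein barycenters lead to consensus on all admissible networks exactly when $d=1$ or $p=2$. In the first case the protocol acts separately on each quantile, and in the second it satisfies Jensen's inequality. In all other cases the forces generated by cyclic rearrangements of mass can be balanced across infinitely many scales.

Three questions remain open here. Our networks are large, and we do not know the least number of agents for which consensus can fail. We do not know whether disagreement can last forever for absolutely continuous initial measures; Corollary \ref{cor:slow} gives only arbitrarily long delays. Finally, when $d\geq2$ and $p\neq2$, we do not know whether the measures in Proposition \ref{prop:reversible} must converge.

\end{document}
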